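# A Logarithm-Free VC Bound for the Rademacher Penalty with Constant Below Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the expected Rademacher penalty of a class of classifiers on any sample of size $n$ is at most $2.94\sqrt{d/n}$, where $d$ is the VC dimension of the class on the sample. This removes the logarithm from Kääriäinen's comparison of the Rademacher and VC bounds. Chaining also removes it, but the best published constant we know of from that method is about 22.4. We derive a generalization error bound whose complexity penalty is at most $1.91\sqrt d/(\sqrt n-0.41)$ for all $n\ge d$, and at most $(1.47+o(1))\sqrt{d/n}$ as $n/d\to\infty$. The proof exchanges the random signs, one at a time, for labels of the best fitting classifier, and it reveals a label sooner when the label is hard to predict. Interval classifiers show that 2.94 cannot be replaced by any number below 2.

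**Key Words and Phrases:** Learning Theory, Rademacher Penalization, VC Dimension, Annealed Entropy

## 1 Introduction

The Rademacher penalty [11, 4] measures how well a hypothesis class can fit random labels on the learning sample. Computing it requires an optimization over the class, so it is useful to know how large it can be when only the VC dimension $d$ is given. Kääriäinen [10] gave an elementary answer. Up to a confidence term, the penalty is at most $\sqrt{2d\ln(en/d)/n}$, and a VC bound for generalization error with the same leading term follows.

The logarithm is known to be unnecessary. Chaining and Haussler's packing bound give the optimal order $\sqrt{d/n}$ [8, 9, 18]; see [1] for a recent account and an extension to real-valued classes. The price is a large constant. Baraud's explicit version [3] gives $10\sqrt5\sqrt{d/n}$, which improves on the elementary bound only when $n/d>e^{249}$.

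We remove the logarithm with the constant 2.94, for every sample and all $n$ and $d$. The resulting generalization error bound is smaller than the main bound of [10] whenever the latter is nontrivial. We do not determine the optimal constant; the results below place it between 2 and 2.94.

The proof draws on several earlier ideas. Conditional variances given the labels of a random subsample are central to Haussler's argument [9] and to Montanari's pinning technique [14]. Steinke and Zakynthinou [17] combine mutual information with Sauer's lemma. Information or Bayes risk is accumulated over scales by Asadi, Abbe and Verdú [2], by Liu [12] and by Zadik [19]. What we add is an exchange of signs for labels in which the subsample is chosen adaptively, with the cost of adaptation charged to the annealed entropy of the class.

## 2 Background

The examples $(X_1,Y_1),\dots,(X_n,Y_n)$ are drawn independently from a distribution $P$ on $\mathcal X\times\{-1,+1\}$, and $F$ is a nonempty class of functions $\mathcal X\to\{-1,+1\}$. We write $\epsilon(f)=P(f(X)\ne Y)$ for the generalization error and $\hat\epsilon(f)$ for the error rate on the sample. In statements about random samples we take $F$ to be countable, to avoid questions of measurability.

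**Definition 1** *For $V\subset\{-1,+1\}^n$ and a set $I$ of coordinates, let $V_I$ be the projection of $V$ onto $I$. The* VC dimension *of $V$ is the largest $|I|$ with $|V_I|=2^{|I|}$. For $S=(x_1,\dots,x_n)$, let $\mathrm{VCdim}(F,S)$ be the VC dimension of $\{(f(x_1),\dots,f(x_n)):f\in F\}$. Its supremum over all samples is the VC dimension of $F$.*

**Lemma 1 (Sauer [16])** *If $V$ has VC dimension at most $d$, then $|V_I|\le\sum_{j=0}^d\binom{|I|}{j}$.*

We combine this with the standard estimate $\sum_{j=0}^d x^j/j!\le(ex/d)^d$, valid for real $x\ge d\ge1$.

**Definition 2** *With independent uniform signs $\sigma_1,\dots,\sigma_n$, independent of the sample, the* Rademacher penalty *is*
$$R_n(F)=\frac1n\sup_{f\in F}\sum_{i=1}^n\sigma_if(X_i).$$

The result we improve is the following.

**Theorem 1 (Kääriäinen [10, Lemma 3 and Theorem 4])** *Let $F$ have VC dimension at most $d$, where $1\le d\le n$. Each of the following holds with probability at least $1-\delta$:*
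$$R_n(F)\le\sqrt{\frac{2d\ln(en/d)+2\ln(1/\delta)}n},$$
$$\sup_{f\in F}\big(\epsilon(f)-\hat\epsilon(f)\big)\le\sqrt{\frac{2d\ln(en/d)+2\ln(2/\delta)}n}+3\sqrt{\frac{\ln(4/\delta)}{2n}}.\tag{1}$$

Our logarithm-free benchmark is the worst case of a variance-sensitive bound.

**Theorem 2 (Baraud [3, Proposition 4])** *Under the same assumptions, both $\mathbb E[R_n(F)|S]$ and $\mathbb E\sup_{f\in F}(\epsilon(f)-\hat\epsilon(f))$ are at most $10\sqrt{5d/n}$.*

We also use McDiarmid's inequality [13]. If a function of $n$ independent variables changes by at most $D$ when one variable changes, then with probability at least $1-\delta$ it exceeds its mean by at most $D\sqrt{n\ln(1/\delta)/2}$.

Shannon entropy $H$ and mutual information $I$ are measured in nats. For a sign $\sigma$ and a sigma-field $\mathcal G$, Pinsker's inequality gives
$$\operatorname{Var}\mathbb E[\sigma|\mathcal G]\le2I(\sigma;\mathcal G).\tag{2}$$

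If a random variable has a bounded density with respect to a finite reference measure, we write $\mathsf H$ for minus the expected logarithm of that density. Conditional versions use conditional densities, and tuples use product reference measures. This entropy obeys the chain rule and does not increase under conditioning. By Jensen's inequality, it is at most the logarithm of the reference measure of any set that contains the variable almost surely.

## 3 Deriving the Logarithm-Free Bound

We will bound $\sum_i\operatorname{Cov}(\sigma_i,h_i)$, where $h$ is any random element of a set of VC dimension $d$. The labels $h_i$ are disclosed gradually as a *level* $t\ge1$ increases.

The first two lemmas concern a single coordinate. In them, $\sigma$ and $h$ are any two $\{-1,+1\}$-valued random variables, and $(\mathcal G_t)_{t\ge1}$ is an increasing family of sigma-fields that is constant from some level $T>1$ on. Put
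$$\mu_t=\mathbb E[h|\mathcal G_t],\qquad a_t=1-h\mu_t,\qquad \ell_t=-\ln\frac{1+h\mu_t}2,\qquad v_t=\mathbb E[1-\mu_t^2].\tag{3}$$
Thus $a_t\in[0,2]$ is the absolute error of the prediction $\mu_t$, and $\ell_t\ge a_t/2$ is its logarithmic loss. We have $\mathbb E\ell_t=H(h|\mathcal G_t)$. Since $a_sa_t=(h-\mu_s)(h-\mu_t)$, we also have
$$\mathbb Ea_t=v_t,\qquad\mathbb E[a_sa_t]=v_t\quad(s\le t).\tag{4}$$

**Lemma 2** *For every $\beta>0$,*
$$\operatorname{Cov}(\sigma,h)\le\frac\beta2+\frac\beta2\int_1^Tv_t\,dt+\frac1\beta\left(\int_1^\infty I(\sigma;\mathcal G_t)\frac{dt}{t^2}+\frac{\mathbb E\ell_T}T\right).$$

*Proof.* Take a partition $1=t_0<\dots<t_m=T$. Let $\mathcal A_{-1}$ be trivial, let $\mathcal A_j=\mathcal G_{t_j}$ for $0\le j<m$, and let $\mathcal A_m$ be generated by $\mathcal G_T$ and $h$. Put $w_j=\operatorname{Var}\mathbb E[\sigma|\mathcal A_j]$ and $e_j=\mathbb E\operatorname{Var}(h|\mathcal A_j)$. Then $w_{-1}=e_m=0$ and $e_{-1}\le1$.

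The covariance is the sum of the expected products of the increments of the martingales $\mathbb E[\sigma|\mathcal A_j]$ and $\mathbb E[h|\mathcal A_j]$. Apply $xy\le x^2/(2\beta t_j)+\beta t_jy^2/2$ to the $j$th product and sum by parts:
$$\begin{aligned}\operatorname{Cov}(\sigma,h)&\le\sum_{j=0}^m\left(\frac{w_j-w_{j-1}}{2\beta t_j}+\frac{\beta t_j(e_{j-1}-e_j)}2\right)\\
&=\frac1{2\beta}\left(\sum_{j=0}^{m-1}w_j\Big(\frac1{t_j}-\frac1{t_{j+1}}\Big)+\frac{w_m}T\right)+\frac\beta2\left(e_{-1}+\sum_{j=0}^{m-1}(t_{j+1}-t_j)v_{t_j}\right).\end{aligned}$$
By (2), $w_j/2\le I(\sigma;\mathcal G_{t_j})$ for $j<m$, and $w_m/2\le I(\sigma;\mathcal G_T)+H(h|\mathcal G_T)$. Both $I(\sigma;\mathcal G_t)$ and $v_t$ are monotone in $t$, so refining the partition gives the claim. □

The next lemma says that in the moments (4), one factor $a$ can be replaced by $\ell/\ln2$ without loss, after symmetrizing in $s$ and $t$.

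**Lemma 3** *For $s\le t$, we have $\mathbb E\ell_t\ge v_t\ln2$ and $\mathbb E[a_s\ell_t+a_t\ell_s]\ge2v_t\ln2$.*

*Proof.* For $0<x<1$ let
$$m(x)=\frac{\ln(1/x)}{1-x}=\int_0^1\frac{d\theta}{\theta+(1-\theta)x}.$$
The Cauchy–Schwarz inequality, followed by the AM–GM inequality in the denominator, gives
$$\sqrt{m(x)m(1-x)}\ge m(1/2)=2\ln2.\tag{5}$$

Condition on $\mathcal G_t$, and put $x=(1+\mu_t)/2$ and $y=(1+\mu_s)/2$. Then $1-\mu_t^2=4x(1-x)$. Outcomes with $x\in\{0,1\}$ contribute nothing to $v_t$, so assume $0<x<1$. Then also $0<y<1$ almost surely. The first claim follows from (5), because
$$\mathbb E[\ell_t|\mathcal G_t]=x(1-x)\big(m(x)+m(1-x)\big)\ge4x(1-x)\ln2.$$

For the second claim, we have
$$\mathbb E[a_s\ell_t+a_t\ell_s|\mathcal G_t]=2x(1-x)\left((1-y)m(x)+y\,m(1-x)+\ln\frac1{y(1-y)}\right).$$
Let $z=2\sqrt{y(1-y)}\le1$. By (5) and AM–GM, the first two terms in the parentheses sum to at least $2z\ln2$. The third is $2\ln2+2\ln(1/z)\ge2\ln2+2(1-z)\ln2$. The total is at least $4\ln2$, as required. □

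We now fix the rate at which labels are disclosed. Until Theorem 3, assume $d\ge1$ and $n>8d$. Put
$$\gamma=\frac{2d}{3n},\qquad\beta=\sqrt{\frac{3.52\,d}n},\qquad c(t)=\gamma(3t^2+t^{-2})\quad(t\ge1).$$
The function $c$ is increasing and $3c(1)=8d/n<1$. Let $T>1$ solve $3c(T)=1$, and define
$$p(t)=1-(1-3c(t))^{1/3}\quad(t\le T),\qquad p(t)=1\quad(t\ge T).$$
Then
$$\int_0^{p(t)}(1-b)^2\,db=c(t)\qquad(1\le t\le T).\tag{6}$$
In particular $np(t)\ge nc(1)>d$ for all $t$.

**Lemma 4** $\displaystyle\int_1^\infty\ln\frac{enp(t)}d\,\frac{dt}{t^2}\le3.755.$

*Proof.* With $c$ in place of $p$, the integral equals
$$3+\ln2+\int_0^1\ln\Big(1+\frac{y^4}3\Big)dy\le3+\ln2+\frac1{15}-\frac1{162}+\frac1{1053}<3.755.$$
It remains to show that $\int_1^\infty\ln(p/c)\,t^{-2}dt\le0$. Write $s=t/T$.

For $t<T$, put $q=1-p$. Then $c=p(1+q+q^2)/3\ge pq$. Since $1/T\le s<1$,
$$q^3=1-\frac{c(t)}{c(T)}=(1-s^2)\frac{3-t^{-2}T^{-2}}{3+T^{-4}}\ge(1-s^2)\frac{3-s^2}{3+s^2}\ge(1-s^2)\Big(1-\frac{2s^2}3\Big)\ge(1-s^2)^{5/3}.$$
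Hence $\ln(p/c)\le-\frac59\ln(1-s^2)$. The function $-s^{-2}\ln(1-s^2)$ is at least 1 on $(0,1)$, and its integral there is $2\ln2$. Therefore
$$T\int_1^T\ln\frac pc\,\frac{dt}{t^2}\le\frac59\Big(2\ln2-\frac1T\Big).$$

For $t\ge T$ we have $p/c\le3s^{-2}(1+T^{-4}/3)$, so
$$T\int_T^\infty\ln\frac pc\,\frac{dt}{t^2}\le\ln3-2+\frac1{3T}.$$
The two right-hand sides sum to less than $\frac{10}9\ln2+\ln3-2<0$. □

Next we construct the subsamples. Let $V\subset\{-1,+1\}^n$ have VC dimension at most $d$. Let $\sigma_1,\dots,\sigma_n$ be independent signs, not necessarily uniform, and let $h$ be a random element of $V$ that may depend on them arbitrarily.

Each coordinate receives a *mark* $B_i\in[0,1]$. Its *observation* at level $t$ is
$$O_i^t=\begin{cases}(B_i,h_i)&\text{if }B_i\le p(t),\\ *&\text{otherwise.}\end{cases}$$
An observation determines the observations of the same coordinate at all lower levels.

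The marks are drawn in the order $i=n,n-1,\dots,1$. Suppose $B_{>i}$ has been drawn. Let $\mathcal G_t^i$ be generated by $\sigma_{<i}$ and $O^t_{>i}$, and define $a_t,\ell_t,v_t$ by (3) for the label $h_i$ and this family. We suppress their dependence on $i$. For $1\le k\le T$ put
$$A_k=k\int_k^Ta_t\frac{dt}{t^2},\qquad L_k=k\int_k^T\ell_t\frac{dt}{t^2}.$$
Let $k(b)=\min\{t\ge1:p(t)\ge b\}$ be the level at which the mark $b$ becomes visible, and set
$$u(b)=1+0.9A_{k(b)}\in[1,3].$$
Draw $B_i$ according to
$$\mathbb P(B_i>b\mid\sigma,h,B_{>i})=\exp\left(-\int_0^b\frac{u(x)}{1-x}dx\right)=:(1-b)\,r(b).\tag{7}$$
Then $(1-b)^2\le r(b)\le1$, and the conditional density of $B_i$ is $u(b)r(b)\le3$. The choice $u\equiv1$ would give independent uniform marks. Our choice discloses $h_i$ earlier if it would remain hard to predict at later levels.

The reference measure for $O_i^t$ is Lebesgue measure times counting measure on $[0,p(t)]\times\{-1,+1\}$, together with mass $1-p(t)$ at $*$. The joint densities of the observations given $(\sigma,h)$ are bounded, so all entropies below are finite. Bayes' formula provides versions of $\mu_t$ that are jointly measurable in $t$ and the outcome.

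**Lemma 5** *For every $t\ge1$,*
$$\sum_{i=1}^n\Big(I(\sigma_i;\mathcal G_t^i)+\mathsf H(O_i^t|\mathcal G_t^i)\Big)\le d\ln\frac{enp(t)}d.$$

*Proof.* The chain rule gives
$$\mathsf H(O^t_{\ge i}|\sigma_{<i})-\mathsf H(O^t_{>i}|\sigma_{\le i})=\mathsf H(O_i^t|\mathcal G_t^i)+I(\sigma_i;O^t_{>i}|\sigma_{<i}).$$
The last term equals $I(\sigma_i;\mathcal G^i_t)$, because $\sigma_i$ is independent of $\sigma_{<i}$. So the sum in the lemma telescopes to $\mathsf H(O^t_1,\dots,O^t_n)$.

If the visible coordinates form the set $J$, their labels form an element of $V_J$. With $p=p(t)$, the possible observation vectors thus lie in a set of reference measure
$$\sum_Jp^{|J|}(1-p)^{n-|J|}|V_J|\le\sum_{j=0}^d\binom njp^j\le\Big(\frac{enp}d\Big)^d,\tag{8}$$
by Lemma 1 and $np\ge d$. Taking logarithms finishes the proof. □

The key step is that the entropy terms in Lemma 5 pay for the variance integral in Lemma 2.

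**Lemma 6** *For every $i$,*
$$\int_1^\infty\mathsf H(O_i^t|\mathcal G_t^i)\frac{dt}{t^2}\ge\frac{\beta^2}2\int_1^Tv_t\,dt+\frac{\mathbb E\ell_T}T.$$

*Proof.* First fix $t$, and write $p=p(t)$ and $\mathcal G=\mathcal G_t^i$. Let $B'$ equal $B_i$ if $B_i\le p$, and $*$ otherwise. Its reference measure is Lebesgue measure on $[0,p]$ with mass $1-p$ at $*$. Expanding $\mathsf H(B',h_i|\mathcal G)$ in two ways gives
$$\mathsf H(O_i^t|\mathcal G)=H(h_i|\mathcal G)-H(h_i|O_i^t,\mathcal G)+\mathsf H(B'|h_i,\mathcal G).$$

The first term is $\mathbb E\ell_t$. Conditional entropy is at most the expected logarithmic loss of any predictor. The predictor that reads off $h_i$ when it is visible, and otherwise uses only $\mathcal G$, shows that $H(h_i|O_i^t,\mathcal G)\le\mathbb E[\ell_t1_{\{B_i>p\}}]$.

For the third term, let $\phi(u)=u\ln u-u+1$. By (7),
$$\begin{aligned}\mathsf H(B'|h_i,\mathcal G)\ge\mathsf H(B'|\sigma,h,B_{>i})&=-\mathbb E\left[\int_0^pur\ln(ur)\,db+(1-p)r(p)\ln r(p)\right]\\&=-\mathbb E\int_0^pr\,\phi(u)\,db.\end{aligned}$$
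To check the last equality, differentiate in $p$, using $((1-p)r)'=-ur$ and $(\ln r)'=(1-u)/(1-p)$. At $p=1$ the boundary term is zero and the equality holds by continuity. Altogether,
$$\mathsf H(O_i^t|\mathcal G_t^i)\ge\mathbb E\int_0^{p(t)}r(b)\big(u(b)\ell_t-\phi(u(b))\big)\,db.$$

Now integrate against $dt/t^2$. The terms containing $\ell_t$ with $t\ge T$ contribute $\mathbb E\ell_T/T$. Exchanging the order of integration in the remaining terms gives
$$\int_1^\infty\mathsf H(O_i^t|\mathcal G_t^i)\frac{dt}{t^2}\ge\frac{\mathbb E\ell_T}T+\mathbb E\int_0^1r(b)\frac{G_{k(b)}}{k(b)}\,db,\tag{9}$$
where
$$G_k=(1+0.9A_k)L_k-\phi(1+0.9A_k).$$
We have $G_k\ge0$, because $L_k\ge A_k/2$ and $\phi(1+w)\le w^2/2$ for $w\ge0$. So we may replace $r(b)$ by its lower bound $(1-b)^2$. By (6), the last term of (9) is then at least
$$\int_{[1,T]}\frac{\mathbb EG_k}k\,dc(k),\tag{10}$$
where the measure $dc$ includes an atom of mass $c(1)$ at 1.

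We next bound $\mathbb EG_k$. Integrating the inequalities of Lemma 3 and using (4) gives
$$\mathbb EL_k\ge\ln2\cdot\mathbb EA_k,\qquad\mathbb E[A_kL_k]\ge\ln2\cdot\mathbb EA_k^2.$$
The function $\phi(1+w)/w=\int_0^1\ln(1+\theta w)\,d\theta$ is concave. Its tangent at $w=0.6$ has intercept $0.03668\ldots$ and slope $0.36110\ldots$, so $\phi(1+w)\le0.0367w+0.3612w^2$ for all $w\ge0$. Hence
$$\mathbb EG_k\ge(\ln2-0.03303)\,\mathbb EA_k+(0.9\ln2-0.2926)\,\mathbb EA_k^2\ge0.66\,\mathbb E\Big[A_k+\frac{A_k^2}2\Big].$$

Finally, (4) gives
$$\frac1k\mathbb E\Big[A_k+\frac{A_k^2}2\Big]=\int_k^T\Big(2-\frac kt\Big)v_t\frac{dt}{t^2},$$
and $c$ was chosen so that
$$\int_{[1,t]}\Big(2-\frac kt\Big)dc(k)=c(t)+\frac1t\int_1^tc(k)\,dk=4\gamma t^2.$$
Thus (10) is at least $2.64\gamma\int_1^Tv_t\,dt$, and $2.64\gamma=\beta^2/2$. □

We can now prove the main result.

**Theorem 3** *Let $V\subset\{-1,+1\}^n$ have VC dimension at most $d$. For independent signs $\sigma_1,\dots,\sigma_n$ with arbitrary biases and any random element $h$ of $V$,*
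$$\sum_{i=1}^n\operatorname{Cov}(\sigma_i,h_i)\le2.94\sqrt{dn}.\tag{11}$$
*In particular, for every class $F$ and every sample $S$ of size $n$, with $d=\mathrm{VCdim}(F,S)$,*
$$\mathbb E[R_n(F)|S]\le2.94\sqrt{\frac dn}.$$
*With probability at least $1-\delta$ over the signs, $R_n(F)\le2.94\sqrt{d/n}+\sqrt{2\ln(1/\delta)/n}$.*

*Proof.* If $d=0$, then $h$ is constant. If $n\le8d$, the sum is at most $n\le\sqrt{8dn}$. Otherwise, Lemmas 2 and 6 give
$$\operatorname{Cov}(\sigma_i,h_i)\le\frac\beta2+\frac1\beta\int_1^\infty\Big(I(\sigma_i;\mathcal G^i_t)+\mathsf H(O_i^t|\mathcal G^i_t)\Big)\frac{dt}{t^2}.$$
Summing over $i$ and applying Lemmas 5 and 4, we get
$$\sum_{i=1}^n\operatorname{Cov}(\sigma_i,h_i)\le\frac{n\beta}2+\frac{3.755\,d}\beta=\frac{1.76+3.755}{\sqrt{3.52}}\sqrt{dn}<2.94\sqrt{dn}.$$
For the Rademacher penalty, take uniform signs and let $h$ attain the supremum in Definition 2. The last claim is McDiarmid's inequality with $D=2/n$. □

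Symmetrization would carry the constant 2.94 over to generalization error. Two known devices do better: a ghost sample larger than the learning sample [7, 5], and Lindeberg's replacement method applied to a smoothed maximum [6].

**Theorem 4** *Let $F$ have VC dimension at most $d$, where $1\le d\le n$. With probability at least $1-\delta$, every $f\in F$ satisfies*
$$\epsilon(f)\le\hat\epsilon(f)+\min\left\{\frac{1.91\sqrt d}{\sqrt n-0.41},\ \ 1.47\sqrt{\frac dn}+4\Big(\frac dn\ln\frac{en}d\Big)^{2/3}\right\}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

*Proof.* By McDiarmid's inequality with $D=1/n$, it suffices to bound $\Gamma=\mathbb E\sup_f(\epsilon(f)-\hat\epsilon(f))$ by each term of the minimum. By monotone convergence we may assume that $F$ is finite. The functions $g(x,y)=yf(x)$ form a class of VC dimension at most $d$. With $Z_i=(X_i,Y_i)$ and $Pg=\mathbb Eg(Z_1)$,
$$2n\Gamma=\mathbb E\max_g\sum_{i=1}^n\big(g(Z_i)-Pg\big).\tag{12}$$

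*First term.* Draw $3n$ examples $Z_i$ and independent indicators $\xi_i$ with mean $1/3$, and let $K=\sum_i\xi_i$. Form a sample of size $n$ from the first $\min(K,n)$ examples with $\xi_i=1$, adding fresh examples if $K<n$. This sample has law $P^n$ and is independent of $\xi$. Let $\hat g$ be the first maximizer in (12) for this sample, in a fixed ordering of the class.

Given $\xi$, the mean of $\hat g(Z_i)-P\hat g$ is $2\Gamma$ if $Z_i$ was used, by symmetry, and zero otherwise. Also, $P\hat g$ is independent of $\xi$. Therefore
$$\frac43\Gamma\,\mathbb E\min(K,n)=\mathbb E\sum_{i=1}^{3n}\Big(\xi_i-\frac13\Big)\hat g(Z_i)\le1.47\sqrt{3dn}.$$
The inequality is (11) with $\sigma_i=2\xi_i-1$, applied conditionally on $Z_1,\dots,Z_{3n}$. Since $\mathbb E\min(K,n)=n-\frac12\mathbb E|K-n|\ge n-\sqrt{n/6}$, the first bound follows.

*Second term.* Let $M=\lceil n/d\rceil$. Draw an $n\times M$ array of examples $Z_{ij}$, independent uniform indices $J_i\in\{1,\dots,M\}$, and independent uniform signs $\sigma_i$. Condition on the array, and identify functions that agree on it. By Lemma 1, at most $e^\Lambda$ functions remain, where $\Lambda=2d\ln(en/d)$. Define vectors indexed by these functions:
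$$U_i(g)=g(Z_{iJ_i})-\frac1M\sum_{j=1}^Mg(Z_{ij}),\qquad W_i(g)=\sigma_i\,g(Z_{iJ_i}).$$
The pairs $(U_i,W_i)$ are independent. Both vectors have mean zero, and $\mathbb E[W_iW_i^\top]-\mathbb E[U_iU_i^\top]$ is positive semidefinite.

For $\theta>0$, the function $\Phi(x)=\theta^{-1}\ln\sum_ge^{\theta x(g)}$ is convex and lies between $\max x$ and $\max x+\Lambda/\theta$. Its third derivative in a direction $w$ is $\theta^2$ times the third central moment of $w(g)$ under a probability distribution on $g$. If the coordinates of $w$ lie in an interval of length $D$, this is at most $\theta^2D^3/4$ in absolute value. We may take $D=4$ for $U_i$ and $D=2$ for $W_i$.

Replace $U_i$ by $W_i$ in $\mathbb E\Phi(\sum_iU_i)$, one index at a time, and expand to second order. The first-order terms vanish, and the second-order term can only increase. So each replacement lowers the expectation by at most $\theta^2(16+2)/6=3\theta^2$. With $\theta=\frac12(\Lambda/n)^{1/3}$, Theorem 3 gives
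$$\mathbb E\max_g\sum_iU_i(g)\le\mathbb E\max_g\sum_iW_i(g)+\frac\Lambda\theta+3n\theta^2\le2.94\sqrt{dn}+2.75\,n(\Lambda/n)^{2/3}.$$

Now average over the array. By Jensen's inequality over the unselected examples, the left side has mean at least $(1-1/M)2n\Gamma$. Since $\Gamma\le1$,
$$\Gamma\le1.47\sqrt{d/n}+1.375(\Lambda/n)^{2/3}+d/n.$$
The second bound follows from $d/n\le(\frac dn\ln\frac{en}d)^{2/3}$ and $1.375\cdot2^{2/3}+1<4$. □

Let us compare this with (1). If the right side of (1) is below 1, then $n/d>2\ln(en/d)$, which forces $n/d>5.3$ and $n\ge6$. The first term of (1) then exceeds $2.3\sqrt{d/n}$, whereas $1.91\sqrt d/(\sqrt n-0.41)<2.3\sqrt{d/n}$. Our confidence term is also smaller, by a factor of more than three. So Theorem 4 improves on (1) throughout its nontrivial range.

For example, take $n=10^6$, $d=100$ and $\delta=0.01$. The total penalty is about 0.225 from Theorem 2 with McDiarmid's inequality, and 0.050 from (1). Devroye's bound [7], as stated in [10, Theorem 1], gives 0.035. Theorem 4 gives 0.021.

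## 4 The Sources of the Improvement

The only property of VC classes used above is Sauer's lemma, which is also all that [10] uses. The gain comes from three features of the way it is applied.

1. The lemma is applied to subsamples of all sizes, with weight $dt/t^2$ on size roughly $2dt^2$. Most of the weight falls on sizes comparable to $d$, where the logarithm in Sauer's bound is a constant. This removes the factor $\sqrt{\ln(n/d)}$.

2. Lemma 2 charges both for information about the signs and for the remaining variance of the labels. These two costs are not bounded separately. By Lemmas 5 and 6 they share a single entropy budget, so no packing estimate is needed.

3. The left side of (8) is the expected number of labelings of a random subsample. Its logarithm is the *annealed* entropy, and it bounds $\mathsf H$ even when the subsample depends on the classifier and the signs. We use this freedom to sample uncertain labels more often. With independent marks, the first inequality of Lemma 3 would call for a sampling rate of $\beta^2t^2/(2\ln2)\approx0.72\beta^2t^2$. With the rule (7), the reference rate is $3\gamma t^2\approx0.57\beta^2t^2$ for $1\ll t\ll T$.

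## 5 Interval Classifiers

To see how much room remains, we consider the class used in the experiments of [10]. It consists of the classifiers on $[0,1]$ with at most $k$ splits, and has VC dimension $k+1$. The following calculation uses the standard decomposition of a random walk at its alternating extrema; see Neveu and Pitman [15] for the Brownian version.

**Proposition 1** *The constant 2.94 in Theorem 3 cannot be replaced by a number below 2.*

*Proof.* Take $n$ distinct points in increasing order and an integer $L\ge1$. Divide the walk $\sigma_1+\dots+\sigma_j$ into phases. An odd phase ends when the walk is $L$ below its maximum over that phase. An even phase ends when it is $L$ above its minimum over that phase. Up to reflection, the phases are independent and identically distributed.

If $D_j$ is the distance from the current extremum, then $D_j(D_j+1)-j$ is a martingale within a phase. So a phase has mean length $L(L+1)$. Its net displacement has mean zero by Wald's identity. Its extremum therefore lies on average $L$ from its starting point, and $2L$ from the preceding extremum.

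Let $k=\lfloor n/(L(L+1))\rfloor$. Place splits at the extrema of the first $k$ phases, or of all phases completed by time $n$ if there are fewer. Label rising stretches $+1$ and falling stretches $-1$. By the law of large numbers, these stretches cover all but $o(n)$ points, and $\liminf_n\mathbb E[R_n(F)|S]\ge2/(L+1)$. With $d=k+1$, this gives
$$\liminf_{n\to\infty}\sqrt{n/d}\;\mathbb E[R_n(F)|S]\ge2\sqrt{L/(L+1)}.$$
Let $L\to\infty$. □

When the labels are independent fair coins, $\sup_f(\epsilon(f)-\hat\epsilon(f))$ has the same law as $R_n(F)/2$. The same example thus shows that the constant 1.47 in Theorem 4 cannot be lowered below 1. The exact values of both constants remain open.
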